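\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bT}{\mathbf T}
\newcommand{\bt}{\mathbf t}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Mixture-of-Experts Routing over a Noisy Link:\\ Feedback--Risk Trade-offs at Finite Blocklength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the gate of a Mixture-of-Experts (MoE) model reaches its experts through a link of capacity $C$, used $\rho$ times per input, the risk cannot fall below the rate-distortion value $D(\rho C)$. This paper determines how fast that limit is approached when $L$ inputs are routed jointly and the link outputs are returned to the gate $r$ times. Suppose that the rate constraint is active, the link has positive dispersion, and the pairwise loss differences of the experts have no atoms. We prove that for every fixed $r$ the least excess risk is $\Theta\big((\ln L/L)^{1-2^{-r-1}}\big)$. One round of feedback thus raises the exponent from $1/2$ to $3/4$, and a second raises it to $7/8$. To reach the order $\ln L/L$, it is necessary and sufficient to use $(1+o(1))\log_2\ln L$ rounds. The results are also theorems on lossy joint source-channel coding with limited feedback.
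\end{abstract}

\section{Introduction}
\label{sec:intro}

An MoE model~\cite{jacobs,fedus} uses a gate to choose which of several experts answers each input. Risk bounds for such models have been obtained by limiting how strongly the gate depends on its input~\cite{akretche}. Khalesi and Deylam Salehi~\cite{source} measured this dependence by the gating rate $R_g=I(X;T)$ and described the best risk at that rate by a rate-distortion function $D(R_g)$; see also~\cite{followup}. For a gate that works close to the capacity $C$ of a physical link, their bound has leading term $D(C)$. Their analysis is single-letter, and they leave finite-blocklength routing over noisy links open.

Whether $D(C)$ is a usable design target depends on that question. A gate can code over a batch of $L$ inputs, but the batch must be routed by a deadline. The gate can learn what the link delivered, but each such report costs a round trip, which is expensive in the satellite and edge systems that motivate~\cite{source}. We therefore ask for the least risk as a function of both the blocklength $L$ and the number $r$ of feedback rounds.

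\textbf{Novelty and Contribution:}
We show that the gap to the capacity limit has exact order
\begin{align}
\label{eq:law}
\Big(\frac{\ln L}{L}\Big)^{1-2^{-r-1}} .
\end{align}
The upper bound holds for every finite expert bank, with a constant independent of $r$. It rests on a re-routing procedure that turns whatever information the link happens to deliver into lower risk, at the optimal slope and with logarithmic total loss. The lower bound holds for all gates and decoders, provided the loss differences between experts have no atoms and the link has positive dispersion. Its main step says that $N$ link uses without feedback must either waste order $\sqrt{N\ln N}$ nats or be followed by that many further uses. This holds uniformly in $L$ and in the current posterior of the inputs, so it can be applied again after each round.

The problem is an instance of joint source-channel coding under expected distortion, whose finite-blocklength study goes back to Pilc~\cite{pilc}. For regular finite sources and a noiseless link, the gap has order $\ln L/L$~\cite{zyw}. Over a noisy link without feedback, separate coding gives order $\sqrt{\ln L/L}$. The closest earlier converse is due to Kochman, Ordentlich and Polyanskiy~\cite{kop}, who proved $\Omega(L^{-1/2})$ for a binary source on a binary symmetric channel with bandwidth expansion and no feedback. Matched source-channel pairs have no gap at all~\cite{grv}. With feedback, Kostina, Polyanskiy and Verd\'u~\cite{kpv} obtained logarithmic redundancy, but with no limit on the number of rounds and with only the \emph{expected} transmission length constrained. A bounded number of feedback times has been studied for message transmission in~\cite{yavas}. Our subject is $r\ge1$ rounds under a hard deadline, for which we know of no earlier matching bounds. The case $r=0$ enters as the base of an induction.

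Several tools are borrowed. Repeated reduction of a decoding list comes from feedback coding~\cite{ahlswede,ooi}, and describing a sample by a rejection-sampling index comes from~\cite{harsha}. Doubly exponential schedules are familiar from batched bandits~\cite{perchet}. Testing one code against a slightly worse channel follows~\cite{kop}. The converse also uses the entropy derivative of~\cite{gexit}, the pinning argument of~\cite{montanari,rt}, and Hirschman's form of the three-lines theorem~\cite{hirschman}.

\textbf{Organization:}
Section~\ref{sec:model} defines block routing with feedback. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{MoE Routing as a Feedback Communication System}
\label{sec:model}

\textbf{System Model:}
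Let $(X,Y)\sim\mathcal D$, where $X\in\mathcal X$ has law $P_X$. Fix experts $h_1,\dots,h_n$ and a loss $\ell$ with values in $[0,1]$. Put
\begin{align*}
d(x,t)\triangleq\E[\ell(h_t(X),Y)\mid X=x],\qquad
D(R_g)\triangleq\inf_{P(T|X):\,I(X;T)\le R_g}\E\, d(X,T).
\end{align*}
We call the bank \emph{diffuse} if the law of $d(X,s)-d(X,t)$ has no atoms whenever $s\neq t$. This holds, for example, if $X$ has a density on a Euclidean space and these differences are nonconstant analytic functions.

The link is a memoryless channel $Q(b|a)$ with finite alphabets $\mathcal A,\mathcal B$, capacity $C>0$ and capacity-achieving output law $q$. All information is in nats. Inputs with identical rows are merged, and outputs that cannot occur are deleted. Let
\[
\imath(a,b)\triangleq\ln\frac{Q(b|a)}{q(b)},
\]
and let $c(a)\le C$ and $v(a)$ be the mean and variance of $\imath(a,B)$ under $B\sim Q(\cdot|a)$. The \emph{dispersion} $V$ is the minimum of $\sum_aP(a)v(a)$ over capacity-achieving input laws $P$~\cite{ppv}.

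\textbf{Routing Schemes and Risk:}
The gate sees i.i.d.\ inputs $\bX=(X_1,\dots,X_L)$ and has $\lfloor\rho L\rfloor$ link uses, where $\rho>0$ is fixed. A scheme with $r$ \emph{feedback rounds} divides these uses into at most $r+1$ consecutive \emph{stages}. Between stages, the gate learns all outputs so far. The length of a stage may depend on the outputs of earlier stages. The symbols sent in a stage may depend on those outputs and on $\bX$. At the end, a dispatcher maps the outputs to routes $\bT=(T_1,\dots,T_L)\in[n]^L$. Define
\begin{align*}
\Delta_r(L)\triangleq\inf\ \frac1L\sum_{i=1}^L\E\,d(X_i,T_i)-D(\bar R),\qquad \bar R\triangleq\rho C,
\end{align*}
where the infimum is over all such schemes. Shared or private randomness may be used. It can always be fixed without increasing the risk.

Throughout, we assume that the rate constraint is active:
\begin{align}
\label{eq:active}
D(\bar R)>\E\min_td(X,t).
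\end{align}
Constants may depend on $P_X,d,Q,\rho$, but not on $L$, and not on $r$ unless this is indicated. We write $d_H$ for Hamming distance.

\textbf{Excess Risk in Nats:}
We use the classical optimality conditions of rate-distortion theory~\cite{csiszar} in the following form.

\begin{lemma}
\label{lem:dual}
There are $\lambda>0$, a law $\pi$ on $[n]$, and a function $\jmath:\mathcal X\to[0,\lambda]$ with $\E\jmath(X)=\bar R+\lambda D(\bar R)$, such that $g_t(x)\triangleq e^{\jmath(x)-\lambda d(x,t)}$ satisfies
\begin{align*}
\sum_t\pi_tg_t(x)=1,\qquad \E\,g_t(X)\le1\ \ (t\in[n]),\qquad \E\sum_t\pi_tg_t(X)\ln g_t(X)=\bar R .
\end{align*}
\end{lemma}
A proof is included in Appendix~\ref{app:dual}. Note that $e^{-\lambda}\le g_t\le e^\lambda$ and $g_s/g_t\le e^{\lambda}$. Put $G_{\bt}(\bx)\triangleq\prod_ig_{t_i}(x_i)$. This is a sub-probability density with respect to $P_X^L$, and we use the same symbol for the measure it defines. Every scheme satisfies
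\begin{align}
\label{eq:identity}
\lambda\Big(\sum_{i=1}^L\E\,d(X_i,T_i)-LD(\bar R)\Big)=L\bar R-\E\ln G_{\bT}(\bX).
\end{align}

\section{Achievable Risk with Limited Feedback}
\label{sec:upper}

\begin{theo}[Achievability]
\label{th:upper}
There are constants $K,L_0$ such that, for all $L\ge L_0$ and all $r\ge0$,
\begin{align*}
\Delta_r(L)\le K\Big(\frac{\ln L}{L}\Big)^{1-2^{-r-1}} .
\end{align*}
The bank need not be diffuse, and the stage lengths can be fixed in advance.
\end{theo}
Appendix~\ref{app:upper} contains the proof.

\begin{remark}[How the scheme works]
Every stage except the last operates slightly above capacity. Favorable noise is then not wasted, but the dispatcher is left with a list. After a stage of length $N$, resolving the list takes $O(\sqrt{N\ln L})$ nats, and this sets the length of the next stage. Any room left in that stage is spent on re-routing a small set of inputs, chosen from the whole batch with a bias toward those that are poorly served. The bank need not be successively refinable in the sense of~\cite{equitz}. Only the last and shortest stage pays a reliability margin.
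\end{remark}

\section{Converse and the Feedback--Risk Trade-off}
\label{sec:lower}

\subsection{The Cost of One Stage}

After a round of feedback the inputs are no longer independent. We therefore let $\bX$ have an arbitrary bounded density $\mu$ with respect to $P_X^L$. For a deterministic scheme with $N_{\rm tot}$ link uses, define its \emph{waste}
\begin{align*}
J\triangleq N_{\rm tot}\,C-\E\ln\frac{G_{\bT}(\bX)}{\mu(\bX)} .
\end{align*}
Suppose that the first stage has length $N$ and output $B$. Let $J_b$ be the waste of the remaining scheme given $B=b$, with $\mu$ replaced by the posterior density $\mu_b$. Since $\E\ln(\mu_B(\bX)/\mu(\bX))=I(\bX;B)$,
\begin{align}
\label{eq:chain}
J=\big[NC-I(\bX;B)\big]+\E J_B .
\end{align}
The bracket is nonnegative. With no link uses, the waste is nonnegative by Jensen's inequality. By induction, every waste is nonnegative.

\begin{theo}[Cost of a stage]
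\label{th:stage}
Let the bank be diffuse and $V>0$. There are constants $c_0,N_*>0$, independent of $L$ and $\mu$, with the following property. If the first stage has length $N\ge N_*$ and is followed by $M\ge0$ uses with any amount of feedback, then
\begin{align*}
J+M\ge c_0\sqrt{N\ln N}.
\end{align*}
\end{theo}
The proof occupies Appendices~\ref{app:rigid} and~\ref{app:stage}. A complex-analytic argument shows that a scheme with small waste must eventually reveal almost all of its first-stage symbols, even over a slightly worse link. If $M$ is also small, the scheme then extracts almost no more information from the true link than from the worse one, and the difference is wasted.

\subsection{The Trade-off}

\begin{theo}[Feedback--risk trade-off]
\label{th:main}
Let the bank be diffuse and $V>0$.
\begin{enumerate}
\item For every fixed $r\ge0$, as $L\to\infty$,
\begin{align*}
\Delta_r(L)=\Theta\Big(\Big(\frac{\ln L}{L}\Big)^{1-2^{-r-1}}\Big),
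\end{align*}
where the lower constant may depend on $r$.
\item There are $c,K'>0$ such that $\Delta_r(L)\ge c\,L^{-1+2^{-r-1}}$ whenever $L^{2^{-r}}\ge K'$.
\item For every sufficiently large constant $K''$, the least $r$ with $\Delta_r(L)\le K''\ln L/L$ is $(1+o(1))\log_2\ln L$.
\end{enumerate}
\end{theo}
Appendix~\ref{app:main} derives this from Theorems~\ref{th:upper} and~\ref{th:stage}.

\begin{remark}[Trained gates]
Keep the bank fixed, and train the gate and dispatcher on a sample $S$ of size $m$ that is independent of $\bX$. Given the learned parameters $W$, the result is a scheme in the above sense. Its expected risk is therefore at least $D(\rho C)+\Delta_r(L)$. Hence, in any bound of the form $D(\rho C)+\delta_m+\sqrt{2I(S;W)/m}$, as proposed in~\cite{source}, the last two terms must add up to at least a multiple of~\eqref{eq:law}, however large $m$ is.
\end{remark}

\section{A One-Bit Gating Example}
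\label{sec:example}

Let $X$ be uniform on $[0,1]$ and $Y\sim\mathrm{Bernoulli}(X)$. Take the two constant classifiers as experts, with $0$--$1$ loss. Their loss difference is $2X-1$, so the bank is diffuse. Use a binary symmetric channel with crossover probability $p\in(0,1/2)$ once per input. Then $V>0$, and \eqref{eq:active} holds because $C<\ln2$. Theorem~\ref{th:main} gives the following orders.

\begin{center}
\begin{tabular}{c|c|c}
Feedback rounds & Excess risk & Blocklength beyond which it stays below $\epsilon$\\ \hline
$0$ & $(\ln L/L)^{1/2}$ & $\epsilon^{-2}\ln(1/\epsilon)$\\
$1$ & $(\ln L/L)^{3/4}$ & $\epsilon^{-4/3}\ln(1/\epsilon)$\\
$2$ & $(\ln L/L)^{7/8}$ & $\epsilon^{-8/7}\ln(1/\epsilon)$
\end{tabular}
\end{center}

Neither hypothesis of Theorem~\ref{th:main} can simply be dropped. If $X$ is instead a uniform bit and $Y=X$, sending $X$ uncoded attains $D(C)=p$ at every blocklength. If $V=0$, one may take $K_0=0$ in Appendix~\ref{app:upper}, which gives order $\ln L/L$ without feedback.

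\section{Conclusion}
\label{sec:conclusion}

For diffuse banks and links of positive dispersion, each round of feedback halves the distance between the convergence exponent and $1$, and no scheme does better. Several questions remain. We do not determine the leading constants, and we do not prove that unlimited feedback cannot improve on $\ln L/L$. The converse does not cover experts whose losses tie with positive probability. The achieving scheme uses knowledge of $\mathcal D$, full feedback of the outputs, and exponentially large codebooks, so efficient schemes with short feedback messages are also open.

\appendices

\section{Proof of Lemma~\ref{lem:dual}}
\label{app:dual}

\begin{proof}
The function $D$ is convex and nonincreasing, and $D(\ln n)=\E\min_td(X,t)$. By \eqref{eq:active}, it has a supporting line of negative slope $-1/\lambda$ at $\bar R>0$. Thus every conditional law $P(T|X)$ satisfies
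\begin{align}
\label{eq:lagr}
I(X;T)+\lambda\E\,d(X,T)\ge F\triangleq\bar R+\lambda D(\bar R).
\end{align}
These laws form a weakly compact convex subset of $L^2(P_X)^n$, on which $I(X;T)$ is weakly lower semicontinuous. So $D(\bar R)$ is attained by some $P^*$, and \eqref{eq:lagr} forces its rate to equal $\bar R$.

For a law $\pi$ on $[n]$, the minimum over $P$ of $\E\,\KL(P(\cdot|X)\|\pi)+\lambda\E\,d(X,T)$ is
\[
\Gamma(\pi)\triangleq-\E\ln\sum_t\pi_te^{-\lambda d(X,t)},
\]
attained only by $P(t|x)\propto\pi_te^{-\lambda d(x,t)}$. The divergence term is at least $I(X;T)$, with equality when $\pi$ is the law of $T$. Hence $\Gamma\ge F$, with equality at the output law $\pi$ of $P^*$. For this $\pi$, put $\jmath(x)=-\ln\sum_t\pi_te^{-\lambda d(x,t)}$. Then $\E\jmath(X)=F$ and $P^*(t|x)=\pi_tg_t(x)$, which gives both equalities. The derivative of $\Gamma$ at $\pi$ toward the point mass at $t$ is $1-\E g_t(X)$, and it is nonnegative.
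\end{proof}

\section{Proof of Theorem~\ref{th:upper}}
\label{app:upper}

\begin{proof}
Put $w_k=(\ln L)(L/\ln L)^{2^{-k}}$, so that $w_0=L$ and $w_{k+1}=\sqrt{w_k\ln L}\ge\ln L$. By \eqref{eq:identity}, it suffices to build a randomized scheme with
\begin{align}
\label{eq:goal}
\E\ln G_{\bT}(\bX)\ge L\bar R-O(w_{r+1}).
\end{align}
We may assume $r\le\lceil\log_2\ln L\rceil$, since $w_{r+1}=O(\ln L)$ at that value. Below, $L$ is large and the constants $K_0,\dots,K_4$ are chosen in that order.

\emph{Step 1: the link code.}
The stages have lengths $N_k=\lceil K_1w_k\rceil$ for $1\le k\le r$, and $N_0=\lfloor\rho L\rfloor-\sum_{k\ge1}N_k$. Then
\begin{align}
\label{eq:sums}
\sum_{k\ge1}N_k=O(w_1),\qquad\sum_{k\ge0}\ln N_k=O(\ln L).
\end{align}
Let $u_k=K_0\sqrt{N_k\ln L}$, and set
\[
M_k=\lceil e^{N_kC+u_k}\rceil\quad(k<r),\qquad M_r=\lfloor e^{N_rC-u_r}/L^2\rfloor .
\]
Stage $k$ uses a fresh codebook of $M_k$ words, with i.i.d.\ symbols from a capacity-achieving law that attains $V$. Let $S_k$ be the sum of $\imath$ over the sent and received symbols of that stage. It is a sum of $N_k$ bounded i.i.d.\ terms of mean $C$. By Hoeffding's inequality, we can choose $K_0$ so that $\Pp(|S_k-N_kC|>u_k)\le L^{-2}$.

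The dispatcher orders the codewords by likelihood, breaking ties by index. Let $Z_k$ be the rank of the sent word, and put $Z_{-1}=1$. For $k<r$, feedback tells the gate $Z_k$. Given the output, the exponential of the $\imath$-sum of any other codeword has mean $1$. Markov's inequality therefore gives $\E[Z_k-1\mid S_k]\le M_ke^{-S_k}$. Outside an event of probability $O((r+1)L^{-2})$,
\begin{align}
\label{eq:ranks}
Z_r=1,\qquad \ln Z_k\le2u_k+2\ln L+O(1)\quad(k<r).
\end{align}
Jensen's inequality also gives, for $k<r$,
\begin{align}
\label{eq:meanrank}
\E\ln Z_k\le\ln2+\E(\ln M_k-S_k)_+\le u_k+O(1).
\end{align}
The last step holds because $S_k=O(L)$ and $\Pp(S_k>\ln M_k)\le L^{-2}$.

Let $M_k'=M_k/(1+\ln M_k)$. At most $M_k$ pairs of positive integers have product at most $M'_k$. So stage $k$ can carry a pair $(Z_{k-1},i_k)$ with any
\[
i_k\le I_k\triangleq\lfloor M_k'/Z_{k-1}\rfloor .
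\]
If $Z_r=1$, the dispatcher decodes the last pair. This tells it $Z_{r-1}$, hence the preceding pair, and so on. It recovers all of $i_0,\dots,i_r$.

For $K_1\ge\max(1,\rho)$ we have $u_k\le K_0\sqrt{2K_1}\,w_{k+1}$. We can therefore fix $K_1$ so large that \eqref{eq:ranks} implies
\begin{align}
\label{eq:room}
N_kC/2\le\ln I_k\le2N_kC\qquad(0\le k\le r).
\end{align}

\emph{Step 2: a re-routing process.}
A \emph{step} $(i,t)$ sets the route of input $i$ to $t$. Under the \emph{reference law}, steps are independent and $t\sim\pi$. In step $j\le L$ the position is $i=j$, and in later steps it is uniform on $[L]$ and independent of $t$.

The \emph{target law} depends on $\bX$ and on $\varepsilon=K_4w_1/L$. Step $j\le L$ is $(j,t)$ with probability $\pi_t[(1-\varepsilon)g_t(X_j)+\varepsilon]$. For $j\ge L$, let $\bT^j$ be the routes after $j$ steps, and put
\[
\Phi_j=\ln G_{\bT^j}(\bX),\qquad U_j=\frac1L\sum_{i=1}^L\frac1{g_{T^j_i}(X_i)} .
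\]
Step $j+1$ is then $(i,t)$ with probability
\[
\frac{\pi_t}{L}\cdot\frac{g_t(X_i)}{U_j\,g_{T_i^j}(X_i)} .
\]
These probabilities sum to one by Lemma~\ref{lem:dual}.

Let $\Lambda_j$ be the log-likelihood ratio of the first $j$ steps, target against reference. Its increments are at most $3\lambda$ in absolute value. For $\tau\ge L$, they telescope to
\begin{align}
\label{eq:tele}
\Phi_\tau=\Lambda_\tau-(\Lambda_L-\Phi_L)+\sum_{j=L}^{\tau-1}\ln U_j .
\end{align}
Under the target law, $\E(\Lambda_L-\Phi_L)/L$ is the mean divergence of $\pi_t[(1-\varepsilon)g_t(X)+\varepsilon]$ from $\pi_tg_t(X)$. Bounding it by the $\chi^2$-divergence gives
\begin{align}
\label{eq:initial}
\E(\Lambda_L-\Phi_L)\le e^{\lambda}\varepsilon^2L=O(\ln L).
\end{align}

The first $L$ increments of $\Lambda$ are i.i.d. By smoothness and convexity of divergence, their mean $R_\varepsilon$ satisfies $\bar R-O(\varepsilon)\le R_\varepsilon\le(1-\varepsilon)\bar R$. Also $\E U_L=1+O(\varepsilon)$.

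In a later step, each position $i$ has probability at least $e^{-2\lambda}/L$, and given $i$ the new route has law $\pi_tg_t(X_i)$. By the chain rule for divergence, the conditional mean of the increment is at least
\[
\frac{e^{-2\lambda}}L\sum_i\sum_t\pi_tg_t(X_i)\ln g_t(X_i).
\]
This depends only on $\bX$, and it is at least $2c_1\triangleq e^{-2\lambda}\bar R/2$ except with exponentially small probability. The Hoeffding and Azuma inequalities and a union bound now give $K_2$, independent of $K_4$, such that with probability $1-O(L^{-2})$,
\begin{align}
&|\Lambda_j-jR_\varepsilon|\le K_2w_1\quad(j\le L),\qquad |U_L-1|\le K_2(\varepsilon+w_1/L),\label{eq:good1}\\
&\Lambda_{j'}-\Lambda_j\ge c_1(j'-j)-K_2\ln L\quad(L\le j<j'\le2L).\label{eq:good2}
\end{align}

\emph{Step 3: sending the process.}
Stage $k$ conveys the next segment of the process. For an integer $K_3$, define the budget
\[
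b_k=\ln I_k-\ln(2K_3N_k\ln L)-3\lambda .
\]
The gate knows $b_k$ when stage $k$ begins, and $b_k>0$ under \eqref{eq:room}. The segment stops once $\Lambda$ has increased by at least $b_k$, or after $K_3N_k$ steps if that comes first.

For each stage, the terminals share an infinite list of independent proposals. A proposal is a length uniform on $\{1,\dots,K_3N_k\}$ together with a reference path, which is read from the current step onward. The target law of the segment has density at most
\[
K_3N_k\,e^{b_k+3\lambda}=I_k/(2\ln L)
\]
with respect to a proposed segment. Rejection sampling with this bound returns an exact sample. Its index $i_k$ exceeds $I_k$ with probability at most $L^{-2}$. The gate sends $(Z_{k-1},i_k)$. If $b_k\le0$ or $i_k>I_k$, it gives up and sends arbitrary codewords from then on. The dispatcher applies the decoded segments in order, and chooses arbitrarily any route that they leave undefined.

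For the analysis, continue the sampled path under the target law after its last segment. Each segment has the target law given the past, so the whole path has the target law.

\emph{Step 4: the risk.}
Let $\mathcal G$ be the event that \eqref{eq:ranks}, \eqref{eq:good1} and \eqref{eq:good2} hold and the gate never gives up. Then $\Pp(\mathcal G^c)=O((r+1)L^{-2})$. Fix $K_3>\max\{4/\rho,\,1+(2C+K_2)/c_1\}$.

We have $|b_0-L\bar R|=O(w_1)$, with a constant independent of $K_4$. For $K_4$ large, \eqref{eq:good1} therefore gives $\max_{j\le L}\Lambda_j<b_0$ and $b_0-\Lambda_L=O(w_1)$. By \eqref{eq:good2}, segment $0$ reaches its budget at a step between $L$ and $L+O(w_1)$. By \eqref{eq:room} and \eqref{eq:good2}, each later segment reaches its budget within $K_3N_k$ steps. Thus, on $\mathcal G$, the last step $\tau$ satisfies
\[
0\le\tau-L=O(w_1),\qquad\Lambda_\tau\ge\sum_kb_k,\qquad \bT=\bT^\tau .
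\]
One step changes $U_j$ by at most $e^\lambda/L$. The sum in \eqref{eq:tele} is therefore $O(w_1^2/L)=O(\ln L)$ in absolute value. By \eqref{eq:sums}, on $\mathcal G$,
\[
\sum_kb_k\ge L\bar R-u_r+\sum_{k<r}(u_k-\ln Z_k)-O(\ln L).
\]
Insert these bounds in \eqref{eq:tele}, take expectations on $\mathcal G$, and use \eqref{eq:meanrank}, \eqref{eq:initial} and $\ln Z_k\ge0$. The event $\mathcal G^c$ costs $O(1)$, since $\ln G_{\bT}(\bX)$, $\Lambda_L-\Phi_L$ and the deterministic terms are all $O(L)$. We obtain
\[
\E\ln G_{\bT}(\bX)\ge L\bar R-u_r-O(\ln L).
\]
Since $u_r=O(w_{r+1})$, this is \eqref{eq:goal}.
\end{proof}

\section{Near-Optimal Schemes Reveal Their Link Inputs}
\label{app:rigid}

In this appendix, every object except $P_X$, the $g_t$, $Q$ and $q$ may vary along a sequence with $N\to\infty$. No relation between $L$ and $N$ is assumed. We write $q(b)$ and $\tilde Q(b|a)$ also for their $N$-fold products.

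\begin{lemma}
\label{lem:rigid}
Let the bank be diffuse. Let $\tilde Q\to Q$ be channels with the same zero entries as $Q$, and let $\gamma\to\infty$ with $\gamma=o(N)$. Let $\bX$ have density $\mu$, let $A=f(\bX)\in\mathcal A^N$, and let $B$ be the output of $\tilde Q$ on input $A$. Let $\Sigma$ take values in a set $\mathcal S$ with $|\mathcal S|\le e^\gamma$ and depend arbitrarily on $(\bX,B)$. Put $O=(B,\Sigma)$ and $\bT=\bt(O)$. For $o=(b,\sigma)$, define
\begin{align}
\label{eq:psi}
\psi(\bx,o)=\ln\frac{q(b)\,G_{\bt(o)}(\bx)}{\mu(\bx)\,\tilde Q(b|f(\bx))}
\end{align}
wherever the denominator is positive. If $\Pp(\psi(\bX,O)<-\gamma)\to0$, then $\sum_{j=1}^NH(A_j|O)=o(N)$.
\end{lemma}

\begin{proof}
Let $\bX'$ be a conditionally independent copy of $\bX$ given $O$, and let $A'=f(\bX')$. We have $H(A_j|O)\le H(A_j|A_j')$. By Fano's inequality, it suffices to prove that $d_H(A,A')/N\to0$ in probability. Suppose instead that, along a subsequence,
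\[
\Pp(d_H(A,A')\ge\epsilon N)\ge\epsilon
\]
for some $\epsilon>0$. All estimates below are for large $N$.

\emph{Step 1: the routes are spread out.}
Define
\[
\mathcal C(a,b)=\{\bx:\ d_H(f(\bx),a)\ge\epsilon N,\ \tilde Q(b|f(\bx))\ge\tilde Q(b|a)\}.
\]
By symmetry, $\Pp(\bX'\in\mathcal C(A,B))\ge\epsilon/2$. The posterior density satisfies
\[
p(\bx|o)\le\frac{\mu(\bx)\tilde Q(b|f(\bx))}{P_O(o)}=e^{-\psi(\bx,o)}\frac{q(b)}{P_O(o)}\,G_{\bt(o)}(\bx).
\]
Moreover, $\Pp(P_O(O)<e^{-2\gamma}q(B))\le e^{-\gamma}$. So with probability at least $\epsilon/3$ we have both $\bX'\in\mathcal C(A,B)$ and $p(\bX'|O)\le e^{3\gamma}G_{\bT}(\bX')$. Given $(A,O)$, this event has probability at most $e^{3\gamma}G_{\bT}(\mathcal C(A,B))$. Therefore the set
\[
\mathcal E=\{(a,o):\ G_{\bt(o)}(\mathcal C(a,b))\ge e^{-4\gamma}\}
\]
contains $(A,O)$ with probability at least $\epsilon/4$. Define sub-probability measures
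\[
\nu_a(o)=|\mathcal S|^{-1}\tilde Q(b|a)\,\mathbf 1\{(a,o)\in\mathcal E\}.
\]

The rows of $Q$ are distinct. Hence there is a fixed $\beta>0$ such that any two rows of $\tilde Q$ have Bhattacharyya coefficient at most $e^{-\beta}$. For all $a\in\mathcal A^N$ and $\bt_0\in[n]^L$, Fubini's theorem and the Bhattacharyya bound give
\[
\sum_b\tilde Q(b|a)\,G_{\bt_0}(\mathcal C(a,b))\le e^{-\beta\epsilon N}.
\]
Put $\eta=\beta\epsilon/(4\lambda)$. If $(a,o)\in\mathcal E$ and $d_H(\bt(o),\bt_0)\le\eta N$, then $G_{\bt_0}(\mathcal C(a,b))\ge e^{-4\gamma-\lambda\eta N}$. By Markov's inequality, these $o$ have $\nu_a$-measure at most $e^{-\beta\epsilon N/2}$. Consequently, for every $a$,
\begin{align}
\label{eq:spread}
\sum_{o,o'}\nu_a(o)\nu_a(o')\,2^{-d_H(\bt(o),\bt(o'))}\le e^{-\beta\epsilon N/2}+2^{-\eta N}\le e^{-\alpha N},
\end{align}
where $\alpha>0$ is fixed.

\emph{Step 2: cancellation at complex exponents.}
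For $\mu(\bx)>0$, define the entire function
\[
F_{\bx}(z)=\sum_o\nu_{f(\bx)}(o)\,e^{z\psi(\bx,o)} .
\]
Let $Q_{\min}$ be the least positive entry of $Q$. Fix an integer $k\ge2$ with $k\alpha\ge1+\ln(2|\mathcal A|/Q_{\min})$, and put $u=1/(2k)$. For $s,s'\in[n]^k$ and $\omega\in\mathbb R^k$, let
\[
\chi_{s,s'}(\omega)=\int\prod_{l=1}^kg_{s_l}(x)^{u+\ii\omega_l}\,g_{s'_l}(x)^{u-\ii\omega_l}\,P_X(dx).
\]
H\"older's inequality and Lemma~\ref{lem:dual} give $|\chi_{s,s'}|\le1$.

If $s\ne s'$, then $\chi_{s,s'}$ is the Fourier transform of a finite measure that is absolutely continuous with respect to the law of $\big(\lambda d(X,s_l)-\lambda d(X,s_l')\big)_{l\le k}$. This measure has no atoms, because the bank is diffuse. Wiener's theorem states that the mean of the squared modulus of such a transform over $[-\Omega,\Omega]^k$ tends to $0$ as $\Omega\to\infty$. There are finitely many pairs $(s,s')$, and the transforms are continuous. So there is a box $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_k$ of nondegenerate compact intervals, independent of $N$, such that
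\begin{align}
\label{eq:chi}
|\chi_{s,s'}(\omega)|\le2^{-k}\qquad(\omega\in\mathcal W,\ s\ne s').
\end{align}

Fix $\omega\in\mathcal W$ and write $z_l=u+\ii\omega_l$. Since $2ku=1$, the density $\mu$ cancels in the following expectation. Bounding the term with $a=f(\bx)$ by the sum over all $a$, we get
\[
\E\prod_{l=1}^k|F_{\bX}(z_l)|^2\le\sum_{a\in\mathcal A^N}\int\prod_{l=1}^k\Big|\sum_o\nu_a(o)\Big(\frac{q(b)}{\tilde Q(b|a)}\Big)^{z_l}G_{\bt(o)}(\bx)^{z_l}\Big|^2P_X^L(d\bx).
\]
Expand the product into a sum over $(o_l,o_l')_{l\le k}$. In each term, the $2k$ powers of $q/\tilde Q$ have total modulus at most $(2/Q_{\min})^N$. The integral factors over the $L$ inputs into values of $\chi$. By \eqref{eq:chi}, its modulus is at most $\prod_l2^{-d_H(\bt(o_l),\bt(o_l'))}$. Now \eqref{eq:spread} gives
\begin{align}
\label{eq:small}
\E\prod_{l=1}^k|F_{\bX}(u+\ii\omega_l)|^2\le\Big(\frac{2|\mathcal A|}{Q_{\min}}\Big)^Ne^{-k\alpha N}\le e^{-N}\qquad(\omega\in\mathcal W).
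\end{align}

\emph{Step 3: analyticity forbids this cancellation.}
We have $F_{\bx}(0)\le1$. We also have $\E F_{\bX}(1)\le1$, since each $G_{\bt}$ has mass at most one. The event
\[
\mathcal H=\{(A,O)\in\mathcal E,\ \psi(\bX,O)\ge-\gamma\}
\]
has probability at least $\epsilon/5$. Because $\Pp(O=o\mid\bX=\bx)\le\tilde Q(b|f(\bx))$,
\[
F_{\bx}(1/2)\ge e^{-3\gamma/2}\,\Pp(\mathcal H\mid\bX=\bx).
\]
Thus, on a set of $\bx$ of probability at least $\epsilon/20$,
\[
F_{\bx}(1/2)\ge e^{-2\gamma}\qquad\text{and}\qquad F_{\bx}(1)\le e^{\gamma}.
\]
Fix such an $\bx$. By convexity, $|F_{\bx}(z)|\le F_{\bx}(\mathrm{Re}\,z)\le e^\gamma$ for $0\le\mathrm{Re}\,z\le1$.

For a bounded analytic function $F$ on a closed strip, $\ln|F|$ at an interior point is at most its boundary average under harmonic measure~\cite{hirschman}. That measure has a positive continuous density on both boundary lines. Apply this to the strip $u\le\mathrm{Re}\,z\le1$ at the point $1/2$. The nonnegative function $\gamma-\ln|F_{\bx}|$ then has boundary average at most $3\gamma$. Restricting the average to the segment $u+\ii\mathcal W_l$ yields
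\[
\frac1{|\mathcal W_l|}\int_{\mathcal W_l}\ln|F_{\bx}(u+\ii\omega_l)|\,d\omega_l\ge-K\gamma,
\]
where $K$ depends only on $k$ and $\mathcal W$. By Jensen's inequality, the average over $\mathcal W$ of the left side of \eqref{eq:small} is at least $(\epsilon/20)e^{-2kK\gamma}=e^{-o(N)}$. This contradicts \eqref{eq:small}.
\end{proof}

\section{Proof of Theorem~\ref{th:stage}}
\label{app:stage}

\begin{proof}
If the theorem fails, there is a sequence of instances with $N\to\infty$ and
\[
J+M=o(\sqrt{N\ln N}).
\]
Let $A=f(\bX)$ and $B$ be the input and output of the first stage. Let $\Sigma$ collect the later outputs. It takes at most $e^\kappa$ values, where $\kappa=M\ln|\mathcal B|$.

By \eqref{eq:chain},
\begin{align}
\label{eq:nearcap}
I(A;B)\ge NC-J .
\end{align}
Mutual information is concave in the input law, so every limit point of $\frac1N\sum_jP_{A_j}$ achieves capacity. Hence
\begin{align}
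\label{eq:var}
\sum_j\E\,v(A_j)\ge(V-o(1))N .
\end{align}

\emph{Step 1: slightly worse links.}
Let $v_{\max}=\max_av(a)$ and $\theta_*=\sqrt{\ln N/(8Nv_{\max})}$. For $0\le\theta\le\theta_*$, define on the support of $Q$
\[
Q_\theta(b|a)=Q(b|a)\big[1-\theta(\imath(a,b)-c(a))\big].
\]
For large $N$ this is a channel with the same zeros as $Q$, and
\begin{align}
\label{eq:tilt}
\KL(Q_\theta(\cdot|a)\|q)=c(a)-\theta v(a)+O(\theta^2).
\end{align}
Let $\Pp_\theta$ be the law obtained by using $Q_\theta$ in the first stage only, and put $Z_\theta=d\Pp_\theta/d\Pp_0$. Then
\[
\E_0Z_\theta^2\le(1+\theta^2v_{\max})^N\le N^{1/8}.
\]

Let $\psi_\theta$ denote \eqref{eq:psi} with $\tilde Q=Q_\theta$, evaluated at $(\bX,O)$. Thus $\psi_\theta=\psi_0-\ln Z_\theta$. The definition of $J$ gives
\[
-\E_0\psi_0=J-(N+M)C+\sum_j\E\,c(A_j)\le J .
\]
Summing over the values of $\Sigma$ gives $\E_0e^{\psi_0}\le e^\kappa$, and so $\E_0(\psi_0)_+\le\kappa+1$. Therefore
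\[
\Pp_0(\psi_0<-N^{3/4})\le\frac{J+\kappa+1}{N^{3/4}}\le N^{-1/5}.
\]
By Cauchy--Schwarz, this event has $\Pp_\theta$-probability at most $N^{1/16-1/10}$. Also $\Pp_\theta(Z_\theta>N)\le N^{-7/8}$. Hence $\Pp_\theta(\psi_\theta<-2N^{3/4})\to0$, uniformly in $\theta$. Lemma~\ref{lem:rigid} applies with $\gamma=2N^{3/4}$ to every sequence of values of $\theta$, and gives
\begin{align}
\label{eq:digital}
\sup_{0\le\theta\le\theta_*}\sum_jH_\theta(A_j|B,\Sigma)=o(N).
\end{align}

\emph{Step 2: side information that ignores the noise.}
Through feedback, $\Sigma$ depends on the first-stage noise. We replace it by a few symbols of $A$. Choose positive integers $k_N=o(\sqrt{N\ln N})$ with $\kappa/k_N\to0$. Independently of everything else, draw i.i.d.\ uniform positions $j_1,j_2,\dots$ in $[N]$ and a uniform $k\in\{0,\dots,k_N-1\}$. Let
\[
\Pi=(k,j_1,\dots,j_k,A_{j_1},\dots,A_{j_k}).
\]
Then $I(A;\Pi)\le k_N\ln|\mathcal A|=o(N\theta_*)$. By the chain rule,
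\[
\frac1N\sum_jI_\theta(A_j;\Sigma|B,\Pi)=\frac1{k_N}I_\theta(A_{j_1},\dots,A_{j_{k_N}};\Sigma\mid B,j_1,\dots,j_{k_N})\le\frac\kappa{k_N}.
\]
Together with \eqref{eq:digital}, this yields
\begin{align}
\label{eq:pinned}
\sup_{0\le\theta\le\theta_*}\sum_jH_\theta(A_j|B,\Pi)=o(N).
\end{align}

\emph{Step 3: the better link brings almost nothing.}
Temporarily give use $j$ its own parameter $\theta_j$. In the decomposition
\[
H(A|B,\Pi)=H(A_j|B,\Pi)+H\big(A\mid A_j,(B_i)_{i\ne j},\Pi\big),
\]
the last term does not depend on $\theta_j$. Since conditional probabilities sum to one, differentiation gives
\[
\partial_{\theta_j}H(A|B,\Pi)=-\E\Big[\big(\partial_{\theta_j}\ln Q_{\theta_j}(B_j|A_j)\big)\ln P(A_j|B,\Pi)\Big].
\]
The first factor is uniformly bounded. So this derivative is $O(H(A_j|B,\Pi))$ in absolute value. Sum over $j$, integrate from $0$ to $\theta_*$, and use \eqref{eq:pinned}. The law of $(A,\Pi)$ does not depend on $\theta$, so
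\[
I_0(A;B|\Pi)\le I_{\theta_*}(A;B|\Pi)+o(N\theta_*).
\]
Using \eqref{eq:tilt} and \eqref{eq:var}, we conclude that
\begin{align*}
I_0(A;B)&\le I(A;\Pi)+I_0(A;B|\Pi)\\
&\le\sum_j\E\,\KL(Q_{\theta_*}(\cdot|A_j)\|q)+o(N\theta_*)\le NC-(V-o(1))N\theta_* .
\end{align*}
Since $V>0$ and $J=o(N\theta_*)$, this contradicts \eqref{eq:nearcap}.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\begin{proof}
Put $c_2=\min(1/2,c_0/4)$, $\varphi(x)=c_2\sqrt{x\ln x}$ and $x_*=\max(4,2N_*)$. For $x\ge x_*$, the function $\varphi$ is increasing and $\varphi(x)\le x/2$.

Consider a scheme with $N_{\rm tot}\ge x_*$ uses, of which $M$ follow the first stage. If $M<\varphi(N_{\rm tot})$, the first stage has length at least $N_{\rm tot}/2$, and Theorem~\ref{th:stage} gives $J+M\ge2\varphi(N_{\rm tot})$. So in every case
\begin{align}
\label{eq:dich}
J\ge\varphi(N_{\rm tot})\qquad\text{or}\qquad M\ge\varphi(N_{\rm tot}).
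\end{align}

Let $x_{k+1}=\varphi(x_k)$, and suppose that $x_0,\dots,x_r\ge x_*$. We claim that every scheme with $r$ feedback rounds and at least $x_0$ uses has $J\ge x_{r+1}$, for all $L$ and $\mu$. We argue by induction on $r$. The first alternative in \eqref{eq:dich} gives $J\ge x_1\ge x_{r+1}$. The second cannot occur when $r=0$. When $r\ge1$, it leaves, for each first-stage output $b$, a scheme with $r-1$ rounds and at least $x_1$ uses. The induction hypothesis gives $J_b\ge x_{r+1}$, and \eqref{eq:chain} proves the claim.

Now take $\mu=1$ and $x_0=\lfloor\rho L\rfloor$. By \eqref{eq:identity},
\begin{align}
\label{eq:final}
\lambda L\,\Delta_r(L)\ge x_{r+1}.
\end{align}

For each fixed $k$, induction gives $x_k=\Theta\big(L^{2^{-k}}(\ln L)^{1-2^{-k}}\big)$. Thus \eqref{eq:final} and Theorem~\ref{th:upper} prove part~1.

Since $\varphi(x)\ge c_2\sqrt x$ for $x\ge x_*$, induction also gives $x_k\ge c_2^2\,x_0^{2^{-k}}$ as long as the earlier terms are at least $x_*$. If $L^{2^{-r}}$ exceeds a suitable constant $K'$, it follows that $x_0,\dots,x_r\ge x_*$ and that $x_{r+1}$ is at least a constant times $L^{2^{-r-1}}$. This proves part~2.

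For part~3, Theorem~\ref{th:upper} shows that $\lceil\log_2\ln L\rceil$ rounds suffice. If $r\le\log_2\ln L-\log_2\ln\ln L-2$, then $L^{2^{-r-1}}\ge(\ln L)^2$. Part~2 then gives $\Delta_r(L)\ge c(\ln L)^2/L$, which exceeds $K''\ln L/L$ for large $L$.
\end{proof}

\end{document}
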